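# Clustering in Software as a Service Networks Has No Subpolynomial Approximation Unless FPT = W[1]

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the Software as a Service (SaaS) clustering problem, $m$ organizations are assigned to clusters of limited capacity, and a cluster pays once for each application that its members request. Van der Gaast, Rietveld, Gabor and Zhang asked which performance guarantees are possible for this problem. We prove that, unless FPT = W[1], no polynomial-time algorithm has ratio $m^{\eta(m)}$ for any computable nonincreasing function $\eta$ that tends to zero. This holds for equal demands, unit installation costs and a single capacity, even if the algorithm may overload clusters by the same factor. The proof is a direct reduction from Clique, and it also applies to Minimum $p$-Union and to sharing-aware virtual machine packing. On the other hand, when enough clusters are available, a greedy method built on a known algorithm has ratio $O(m^{1/4+\varepsilon})$.

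*Keywords:* Software as a Service, Hardness of approximation, Parameterized complexity, Minimum union

## 1. Introduction

A provider of Software as a Service runs applications for many customers on shared hardware. Customers on the same cluster can use a single installation of an application, so it pays to group customers with similar requests. Since a cluster carries only a limited load, the provider must choose which overlaps to exploit.

Van der Gaast et al. (2011) formalized this choice as the *SaaS Clustering Problem* (SaaSCP). They proved it NP-hard and designed a Tabu Search heuristic that performed well on their test cases. They closed by asking whether an approximation algorithm with a guaranteed performance bound exists.

In this paper we determine the order of magnitude of such a bound. A ratio polynomial in the number $m$ of organizations is attainable. Our main result is that, unless FPT = W[1], a subpolynomial ratio is not. This excludes constant and polylogarithmic ratios, and even ratios as large as $m^{1/\log\log\log m}$. The hypothesis is the standard worst-case assumption of parameterized complexity: cliques of size $t$ in a graph with $\nu$ vertices cannot be found in time $f(t)\nu^{O(1)}$. The proof is elementary and does not use the PCP theorem. It does not exclude a ratio $m^{\varepsilon}$ for one fixed $\varepsilon>0$.

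The paper proceeds as follows. Section 2 defines the problem and reviews earlier work. Section 3 states the gap theorem and derives the lower bounds from it. Section 4 proves the gap theorem. Section 5 gives the greedy algorithm, and Section 6 lists open questions.

## 2. Problem and Related Work

An instance of the SaaSCP has a set $I$ of $m$ organizations and a set $K$ of applications. Organization $i$ requests a set $K_i\subseteq K$ and has demand $d_{ik}$ for each $k\in K_i$. Its total demand is $D_i=\sum_{k\in K_i}d_{ik}$. A cluster of type $l\in L$ has capacity $q_l$ and opening cost $e_l$. Installing application $k$ on a cluster costs $c_k$. All data are nonnegative rationals.

For $S\subseteq I$ write $K(S)=\bigcup_{i\in S}K_i$. A cluster of type $l$ can host $S$ if $\sum_{i\in S}D_i\le q_l$, and it then costs $e_l+c(K(S))$. A feasible *allocation* partitions $I$ into such clusters. We seek one of minimum total cost, denoted by OPT.

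As in van der Gaast et al. (2011), each organization fits in some cluster and at least $m$ clusters are available. Finding a feasible allocation is therefore easy.

We call a function $\alpha\ge1$ *subpolynomial* if $\alpha(m)\le m^{\eta(m)}$ for all $m\geq 2$, where $\eta$ is a computable, nonincreasing, rational-valued function that tends to zero. Constants are subpolynomial, and so are products of subpolynomial functions.

### 2.1. Related Work

The NP-hardness proof of van der Gaast et al. (2011) starts from graph partitioning. Balanced hypergraph partitioning has strong conditional lower bounds (Papp et al., 2023). Its objective, however, does not count the first installation of each application. The SaaSCP does count it, and this additive term can absorb the gap.

When every organization requests two applications, the SaaSCP with uniform data is the SONET edge-partition problem of Goldschmidt et al. (2003). Amini et al. (2009) proved APX-hardness for the associated traffic grooming problem. The closest strong lower bounds that we know are those of Zhao and Xiao (2026) for the related Dial-a-Ride problem on stars. They exclude ratio $n^{1/(\log\log n)^c}$ under the Exponential Time Hypothesis (ETH), and ratio $n^{o(1)}$ under Gap-ETH. Refutations of both hypotheses have since been announced (OpenAI, 2026; see also MIT Hardness Group, Brunner, Demaine, Frei, Gomez, Hecher, Li and Lynch, 2026).

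Choosing a single cheap cluster is the *Minimum $p$-Union* problem: among $m$ sets, find $p$ whose union is smallest. Chlamtáč et al. (2017) approximate it within $O(m^{1/4+\varepsilon})$. They show that this exponent is optimal under the average-case Hypergraph Dense versus Random conjecture. From a worst-case hypothesis, Manurangsi (2017) excluded ratio $n^{o(1)}$ for Densest $k$-Subgraph and its minimization version, again under Gap-ETH. The revised version (Manurangsi, 2026) excludes $2^{(\log n)^{1-\varepsilon}}$, assuming that 3SAT needs time $2^{n^{1-o(1)}}$. Such results do not transfer directly to the SaaSCP. They provide one cheap group, whereas a cheap allocation must place almost all organizations in cheap groups.

Several ingredients of our proof have precedents. Error-correcting codes are a standard way to create gaps from FPT ≠ W[1] (Karthik et al., 2019). The fact that a permutation carries more than a constant number of bits per element underlies the lower bounds of Lokshtanov et al. (2018). Chen et al. (2026) and Laekhanukit (2026) compress a clique into short summaries from which pairs of vertices can be recovered, using linear storage codes. Lemma 1 below is a case of the classical description of the isometries of Hamming space, and Lemma 4 is a counting form of the chain rule for entropy.

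## 3. Computational Complexity

### 3.1. A Gap Theorem

We derive the hardness of the SaaSCP from the following problem.

**Clique.** Given a simple graph $G=(V,E)$ with $\nu$ vertices and an integer $t\ge2$, does $G$ contain $t$ pairwise adjacent vertices?

Clique is W[1]-complete (Downey and Fellows, 1995). Hence FPT = W[1] if it can be decided in time $f(t)\nu^{O(1)}$ for a computable $f$. Put
$$\varepsilon(t)=2^{-2^{t+23}}.$$

**Theorem 1.** *There are an absolute constant $C$, a computable function $f$ and a deterministic algorithm with the following property. Given $(G,t)$, the algorithm constructs in time $f(t)\nu^{C}$ an integer $X>0$ and a SaaSCP instance with $m\ge\nu$ organizations. The instance has equal demands, unit installation costs and one type of cluster, which has no opening cost and holds exactly $q=\sqrt m$ organizations. Moreover:*

1. *If $G$ has a clique of size $t$, then $I$ can be partitioned into $q$ sets $S$ with $|S|=q$ and $|K(S)|\le X$.*
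2. *Otherwise every $S\subseteq I$ with $|S|\le q$ satisfies $|K(S)|\ge m^{\varepsilon(t)}X|S|/q$.*

The essential point is that the gap is a power of $m$, while $C$ does not depend on $t$. The proof is given in Section 4.

### 3.2. Lower Bounds on the Approximation Ratio

**Theorem 2.** *The following statements hold for the SaaSCP, even with equal demands, unit installation costs, one capacity and no opening costs.*

(a) *Unless FPT = W[1], no polynomial-time algorithm has a subpolynomial approximation ratio. This remains true if the algorithm may exceed the capacity by a subpolynomial factor.*

(b) *Suppose there is no constant $c'$ such that Clique can be decided in time $O(\nu^{c'})$ for every fixed $t$. Then for every $c\ge1$ there is an $\varepsilon>0$ such that no algorithm whose running time is a polynomial of degree $c$ has ratio $O(m^{\varepsilon})$.*

*Proof.* In the first case of Theorem 1 we have $\mathrm{OPT}\le qX$. In the second case, summing over the clusters gives $\mathrm{OPT}\ge m^{\varepsilon(t)}qX$. An algorithm with ratio smaller than $m^{\varepsilon(t)}$ therefore decides Clique.

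(a) Suppose the ratio is at most $m^{\eta(m)}$, with $\eta$ as in Section 2. Compute the least $m_0$ with $\eta(m_0)<\varepsilon(t)$. If $\nu<m_0$, decide Clique by enumeration, in time bounded by a computable function of $t$. Otherwise $m\ge m_0$, so the reduction followed by the approximation algorithm decides Clique. Thus FPT = W[1].

If the algorithm overloads clusters by a factor $\beta(m)$, split each cluster into at most $\lceil\beta(m)\rceil$ feasible ones. This multiplies the cost by at most $2\beta(m)$, so the ratio remains subpolynomial.

(b) Choose $t$ such that Clique with this fixed $t$ cannot be decided in time $O(\nu^{Cc})$, and let $\varepsilon=\varepsilon(t)/2$. A ratio $O(m^\varepsilon)$ is smaller than $m^{\varepsilon(t)}$ once $\nu$ exceeds a constant. The algorithm would then decide Clique in time $O(\nu^{Cc})$, a contradiction. □

The same instances apply to *sharing-aware virtual machine packing* (Sindelar et al., 2011). There, $m$ sets of memory pages must be placed on as few servers as possible, and the union of the sets on a server may contain at most $X$ pages.

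**Corollary 1.** *Unless FPT = W[1], neither Minimum $p$-Union nor sharing-aware virtual machine packing has a polynomial-time algorithm whose ratio is subpolynomial in the number $m$ of sets. For the packing problem this holds even if the algorithm's servers are larger by a subpolynomial factor.*

*Proof.* Use the sets $K_i$ of Theorem 1. For $p=q$, the smallest union has size at most $X$ in the first case and at least $m^{\varepsilon(t)}X$ in the second.

For the packing problem, $q$ servers suffice in the first case. In the second case, let $|K(S)|\le\beta X$ with $\beta<m^{\varepsilon(t)}$. Then $S$ has no subset of size $q$, and so Theorem 1 gives $|S|\le\beta q/m^{\varepsilon(t)}$. At least $m^{\varepsilon(t)}q/\beta$ servers of size $\beta X$ are therefore needed. Both claims now follow as in Theorem 2(a). □

## 4. The Reduction

A clique takes about $t\log\nu$ bits to describe. An organization may use only $O(\log\nu)$ bits, plus a term depending on $t$, since otherwise the instance is too large. We therefore store the clique in the *shape* of a cluster.

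An organization will be a pair of strings $(x,y)$. In the intended clusters, $y$ is a fixed permutation of $x$ plus a fixed offset. The permutation carries $t$ bits for each position of the string, and varying the offset covers all organizations. Two families of applications force a cheap cluster to resemble such a set. A third family reads any two of the $t$ stored vertices and checks that they are adjacent.

### 4.1. Terminology

Write $[n]=\{1,\dots,n\}$. Distances between words are Hamming distances. Set
$$h=2^{t+8},\qquad N=2^{640h},\qquad B=N^{51}+\left\lceil \frac{8\log_2\nu}{h}\right\rceil,\qquad \ell=hB .$$

- *Symbols.* Let $\Sigma=\mathbb F_2^{160}$ and $\Gamma=\Sigma^4$. The four *components* of a symbol in $\Gamma$ are indexed by $\{0,1\}^2$. Note that $|\Gamma^h|=N$.

- *Organizations.* Let $\Omega=\Gamma^h\times\Gamma^h$ and $I=\Omega^B$. An organization $z=(z_1,\dots,z_B)$ consists of $B$ *blocks*. Thus $m=N^{2B}=2^{1280\ell}$ and $q=N^B=2^{640\ell}$.

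- *Cells.* For a permutation $\pi$ of $[h]$ and an offset $o\in\Gamma^h$, the set
$$T(\pi,o)=\{(x,y)\in\Omega:\ y_j=x_{\pi(j)}+o_j\text{ for all }j\in[h]\}$$
is a *cell*. It has $N$ points and is a coset of the subgroup $T(\pi,0)$. For fixed $\pi$, the $N$ cells partition $\Omega$.

- *Admissible differences.* Let $\mathcal D$ be the set of nonzero $(x,y)\in\Omega$ in which $y$ is a rearrangement of the $h$ symbols of $x$. It contains the $N-1$ nonzero points of every $T(\pi,0)$. Hence
$$\gamma=1-\frac{N-1}{2|\mathcal D|}\quad\text{satisfies}\quad \tfrac12\le\gamma\le1 .$$

- *Stored words.* Fix a map $\chi:[h]\to\{0,1\}^t$ that takes each value exactly 256 times. For $\sigma<\tau$ in $[t]$, let $\chi_{\sigma\tau}(u)\in\{0,1\}^2$ consist of bits $\sigma$ and $\tau$ of $\chi(u)$. A sequence $\Pi=(\pi_1,\dots,\pi_B)$ of permutations stores, for each $\sigma<\tau$, a word of length $\ell$ over the alphabet $\{0,1\}^2$:
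$$w_{\sigma\tau}(\Pi)_{r,j}=\chi_{\sigma\tau}(\pi_r(j)),\qquad r\in[B],\ j\in[h].$$

Cells can be recognized from their differences.

**Lemma 1.** *Let $T\subseteq\Omega$ have $N$ points. If the difference of any two distinct points of $T$ lies in $\mathcal D$, then $T$ is a cell.*

*Proof.* Translates of cells are cells, so we may assume $0\in T$. No point of $\mathcal D$ has the form $(0,y)$, so distinct points of $T$ have distinct first halves. Hence $T=\{(x,P(x)):x\in\Gamma^h\}$ for a map $P$ with $P(0)=0$. For all $x,x'$, the string $P(x)-P(x')$ is a rearrangement of $x-x'$.

Let $|x|$ be the number of nonzero symbols of $x$. For $\zeta\in\Gamma\setminus\{0\}$, let $\zeta^{(u)}$ be the string with $\zeta$ at position $u$ and zeros elsewhere. Then $P(\zeta^{(u)})=\zeta^{(j)}$ for some $j$.

Two different strings supported on position $u$ differ in one position, and so do their images. Hence $j=j(u)$ does not depend on $\zeta$. Since $P$ is injective, $u\mapsto j(u)$ is a permutation. For every $x$ and every $\zeta\ne0$,
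$$x_u=\zeta\iff|x-\zeta^{(u)}|<|x|\iff|P(x)-\zeta^{(j(u))}|<|P(x)|\iff P(x)_{j(u)}=\zeta .$$
Thus $P(x)_{j(u)}=x_u$ for all $u$, and $T$ is a cell. □

### 4.2. Encoding the Graph

Call a binary word indexed by $[B]\times[h]$ *periodic* if its entry at $(r,j)$ depends only on $j$. The periodic words form a group of order $2^h$. We choose a binary word $b_v$ for each vertex $v$, and call the sums of $b_v$ with periodic words the *names* of $v$.

**Lemma 2.** *In time $2^{O(\ell)}$, the words $b_v$ can be chosen so that names of different vertices have distance greater than $\ell/4$.*

*Proof.* Choose the words one at a time. It suffices that each new word has distance greater than $\ell/4$ from all earlier names. By Hoeffding's inequality, a ball of radius $\ell/4$ contains at most a fraction $\exp(-\ell/8)$ of all words. There are at most $\nu2^h$ earlier names. Since $\ell\ge8(h+\log_2\nu)$, we have $\nu2^h\exp(-\ell/8)<1$, and exhaustive search finds a suitable word. □

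A word of length $\ell$ over $\{0,1\}^2$ is a pair of binary words. It is *legal* if these are names of two adjacent vertices. It is *remote* if its distance from every legal word is greater than $\ell/8$.

**Lemma 3.**

(a) *If $G$ has a clique of size $t$, there is a $\Pi$ such that every $w_{\sigma\tau}(\Pi)$ has distance at least $\ell/16$ from every remote word.*

(b) *Otherwise, for every $\Pi$, some $w_{\sigma\tau}(\Pi)$ is remote.*

*Proof.* (a) Let $v_1,\dots,v_t$ form a clique. Choose a name of each $v_\tau$ independently and uniformly. Let $a_{r,j}\in\{0,1\}^t$ list the entries of these $t$ names at $(r,j)$.

Fix a block $r$. The vectors $a_{r,1},\dots,a_{r,h}$ are independent and uniform. The number $Y_a$ of occurrences of a given $a\in\{0,1\}^t$ therefore has mean 256 and standard deviation at most 16.

For each $a$, match $\min(Y_a,256)$ of its occurrences to distinct elements of $\chi^{-1}(a)$. Extend this matching to a permutation $\pi_r$. Then $\chi(\pi_r(j))\ne a_{r,j}$ for at most $\sum_a\max(Y_a-256,0)$ indices $j$. This sum has expectation at most $16\cdot2^t=h/16$.

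Some choice of names thus gives at most $\ell/16$ such positions over all blocks. For that choice, each $w_{\sigma\tau}(\Pi)$ is within $\ell/16$ of a legal word. The triangle inequality proves (a).

(b) Suppose no $w_{\sigma\tau}(\Pi)$ is remote. Let $w_\sigma$ be the binary word whose entry at $(r,j)$ is bit $\sigma$ of $\chi(\pi_r(j))$. For all $\sigma<\tau$, the words $w_\sigma$ and $w_\tau$ are within $\ell/8$ of names of two adjacent vertices. By Lemma 2, only one vertex $v_\sigma$ has a name within $\ell/8$ of $w_\sigma$. Hence $v_1,\dots,v_t$ are pairwise adjacent, a contradiction. □

### 4.3. Construction

A *test* is a map on $I$ that acts on each block separately,
$$g(z)=(g_1(z_1),\dots,g_B(z_B)),$$
together with a weight $c(g)>0$. We use three families of tests.

*1. Projection tests.* There is one test for each $R\subseteq[B]$. The map $g_r$ is the identity for $r\in R$ and is constant otherwise. The weight is $2^{-B}N^{-|R|}$.

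*2. Pairing tests.* There is one test for each $(\delta_1,\dots,\delta_B)\in\mathcal D^B$. It is given by $g_r(\omega)=\{\omega,\omega+\delta_r\}$. Since $\Omega$ is a vector space over $\mathbb F_2$, these pairs are exactly the fibers of $g_r$. The weight is $(\gamma|\mathcal D|N)^{-B}$.

*3. Edge tests.* There is one test for each pair $\sigma<\tau$ and each remote word $s$. The map $g_r(x,y)$ lists

- for each $u\in[h]$, the component of $x_u$ with index $\chi_{\sigma\tau}(u)$, and
- for each $j\in[h]$, the three components of $y_j$ whose index is not $s_{r,j}$.

The weight is $2^{7\ell}/q$.

Consider this last map on a cell $T(\pi,o)$. It reveals all four components of $x_{\pi(j)}$ if $\chi_{\sigma\tau}(\pi(j))=s_{r,j}$, and exactly three otherwise. Therefore
$$|g_r(T(\pi,o))|=N\cdot2^{-160\,|\{j\,:\ \chi_{\sigma\tau}(\pi(j))\ne s_{r,j}\}|}. \tag{1}$$

For $S\subseteq I$, let $F_1(S)$, $F_2(S)$ and $F_3(S)$ be the sums of $c(g)|g(S)|$ over the three families. Put $F=F_1+F_2+F_3$.

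We now define the applications. For each test $g$ and each value in $g(I)$, create $\lceil m^2c(g)\rceil$ applications of cost 1. For every test $g$, organization $z$ requests the applications that belong to the value $g(z)$, each with demand 1. All organizations then have the same total demand. The capacity is $q$ times this demand, and $X=6m^2$.

All weights lie in $[m^{-2},1]$, so
$$m^2F(S)\le|K(S)|\le2m^2F(S). \tag{2}$$

There are at most $2^B+N^{2B}+t^24^\ell\le3m$ tests, and the remote words can be listed in time $2^{O(\ell)}$. The construction therefore takes time polynomial in $m$, with an absolute exponent. Finally,
$$8\log_2\nu\le\ell\le h(N^{51}+1)+8\log_2\nu .$$
Hence $m\ge\nu$, and $m$ is at most $\nu^{10240}$ times a computable function of $t$. This proves the size and running time claims of Theorem 1.

### 4.4. Graphs with a Clique

Take $\Pi$ from Lemma 3(a). As the offsets vary, the sets
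$$S=T(\pi_1,o_1)\times\dots\times T(\pi_B,o_B)$$
partition $I$ into $q$ sets of size $q$. Fix one of them.

A projection test has $N^{|R|}$ values on $S$, so $F_1(S)=1$.

In block $r$, a pairing test takes $N/2$ values on the cell if $\delta_r\in T(\pi_r,0)$, and $N$ values otherwise. The sum over $\delta_r\in\mathcal D$ is $\gamma|\mathcal D|N$. Hence $F_2(S)=1$.

By (1) and Lemma 3(a), an edge test has at most $q\,2^{-10\ell}$ values on $S$. Since $t^2\le 2^\ell$,
$$F_3(S)\le t^24^\ell\cdot\frac{2^{7\ell}}{q}\cdot q\,2^{-10\ell}\le1 .$$

By (2), $|K(S)|\le6m^2=X$. This proves part 1 of Theorem 1.

### 4.5. On the Structure of Cheap Clusters

An arbitrary cluster need not be a product of sets in the separate blocks. We analyze it by revealing a random member one block at a time.

Let $S\subseteq I$ be nonempty and let $z$ be uniform on $S$. Let $\mu_r$ be the conditional distribution of $z_r$ given $z_1,\dots,z_{r-1}$. It is a random distribution on $\Omega$, and
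$$\prod_{r=1}^B\mu_r(z_r)=\frac1{|S|}. \tag{3}$$

**Lemma 4.** *Every test $g$ satisfies*
$$|g(S)|\ \ge\ \mathbb E\prod_{r=1}^B\frac1{\mu_r\big(g_r^{-1}(g_r(z_r))\big)} .$$

*Proof.* Fix $a=(a_1,\dots,a_B)\in g(S)$. Draw $z_1,\dots,z_B$ in turn, taking $z_r$ from $\mu_r$ conditioned on $g_r^{-1}(a_r)$. Stop if that set has probability zero. The probability of completing this process is
$$\sum_{z\in S:\ g(z)=a}\ \prod_{r=1}^B\frac{\mu_r(z_r)}{\mu_r(g_r^{-1}(a_r))},$$
so this sum is at most 1. Sum over $a\in g(S)$ and apply (3). □

For a distribution $\mu$ on $\Omega$ and a point $\omega$ in its support, define
$$\varphi(\mu,\omega)=\frac{1+N\mu(\omega)}{2\sqrt{N\mu(\omega)}},\qquad
\psi(\mu,\omega)=\frac1{\gamma|\mathcal D|}\sum_{\delta\in\mathcal D}\frac{\mu(\omega)}{\mu(\omega)+\mu(\omega+\delta)} .$$
Summing over the support of $\mu$, put
$$\Phi(\mu)=\sum_\omega\mu(\omega)\ln\varphi(\mu,\omega),\qquad
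\Psi(\mu)=\sum_\omega\mu(\omega)\ln\psi(\mu,\omega).$$
Observe that $\varphi(\mu,\omega)\ge1$ and $\psi(\mu,\omega)\ge\mu(\omega)$.

Let $\xi=N^{-14}$. We call $\mu$ *regular* if there is a cell $T$ such that
$$\left|\mu(\omega)-\frac{\mathbf 1_T(\omega)}{N}\right|\le\xi\qquad\text{for all }\omega\in\Omega . \tag{4}$$

**Lemma 5.** *Every distribution $\mu$ on $\Omega$ satisfies*
$$N^{44}\Phi(\mu)+\Psi(\mu)\ \ge\ N^{-4}\,\mathbf 1[\mu\text{ is not regular}]-2N^{-5}.$$

*Proof.* We distinguish two cases.

*Case 1: some $\omega$ has $\mu(\omega)>\xi$ and $|\mu(\omega)-1/N|>\xi$.* Put $\rho=N\mu(\omega)$. Then $|\rho-1|>N\xi$ and $\rho+1\le2N$, so
$$\ln\varphi(\mu,\omega)=-\frac12\ln\left(1-\Big(\frac{\rho-1}{\rho+1}\Big)^2\right)\ge\frac12\Big(\frac{\rho-1}{\rho+1}\Big)^2\ge\frac{\xi^2}8 .$$
All terms of $\Phi$ are nonnegative, so $\Phi(\mu)\ge\xi^3/8$. Also $\Psi(\mu)\ge\sum_\omega\mu(\omega)\ln\mu(\omega)\ge-2\ln N$, since $|\Omega|=N^2$. The left side of the claim is therefore at least $N^2/8-2\ln N\ge1$.

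*Case 2: there is no such $\omega$.* Then (4) holds for the set $T=\{\omega:\mu(\omega)>\xi\}$, which need not be a cell. Summing over $\Omega$ gives $\big|1-|T|/N\big|\le N^2\xi<1/N$. Hence $|T|=N$.

For $\omega\in T$, let $\lambda(\omega)$ be the number of other points of $T$ whose difference from $\omega$ is not in $\mathcal D$. Exactly $N-1-\lambda(\omega)$ elements $\delta\in\mathcal D$ have $\omega+\delta\in T$. By (4), the fraction $\mu(\omega)/(\mu(\omega)+\mu(\omega+\delta))$ is at least $\frac12-N\xi$ for these $\delta$, and at least $1-N\xi$ for the others. Averaging over $\mathcal D$ gives
$$\gamma\,\psi(\mu,\omega)\ge\gamma+\frac{\lambda(\omega)}{2|\mathcal D|}-N\xi .$$
Since $\frac12\le\gamma\le1$ and $|\mathcal D|\le N^2$, it follows that
$$\psi(\mu,\omega)\ge\Big(1+\frac{\lambda(\omega)}{2N^2}\Big)(1-2N\xi).$$
For $0\le a\le\frac12$ we have $\ln(1+a)\ge a/2$ and $\ln(1-a)\ge-2a$. Therefore
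$$\ln\psi(\mu,\omega)\ge\frac{\lambda(\omega)}{4N^2}-4N\xi\qquad(\omega\in T).$$

A point $\omega\notin T$ in the support contributes at least $\mu(\omega)\ln\mu(\omega)\ge-\sqrt{\mu(\omega)}\ge-\sqrt\xi$ to $\Psi(\mu)$. There are at most $N^2$ such points, and $4N\xi+N^2\sqrt\xi\le2N^{-5}$. Thus
$$\Psi(\mu)\ge\sum_{\omega\in T}\frac{\mu(\omega)\lambda(\omega)}{4N^2}-2N^{-5}.$$

The sum on the right is nonnegative. If $\mu$ is not regular, then $T$ is not a cell, so Lemma 1 gives a point $\omega\in T$ with $\lambda(\omega)\ge1$. As $\mu(\omega)\ge1/(2N)$, the sum is then at least $1/(8N^3)\ge N^{-4}$. Together with $\Phi(\mu)\ge0$, this proves the claim. □

Now set
$$A=\exp(BN^{-50}).$$
The next lemma shows that a cluster which is cheap for the first two families looks like a cell in almost every block.

**Lemma 6.** *Let $1\le|S|\le q$, and suppose that $F_1(S)$ and $F_2(S)$ are both at most $A|S|/q$. Then, with probability at least $1/2$, at most $B/128$ of the distributions $\mu_1,\dots,\mu_B$ are not regular.*

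*Proof.* Put $\rho_r=N\mu_r(z_r)$. By (3), $\prod_r\rho_r=q/|S|\ge1$.

Apply Lemma 4 to each projection test and sum with the weights. This gives $F_1(S)\ge\mathbb E\prod_r\frac{1+1/\rho_r}{2}$. Multiplying by $q/|S|$, we obtain
$$A\ \ge\ \mathbb E\prod_r\frac{1+\rho_r}2\ \ge\ \mathbb E\prod_r\frac{1+\rho_r}{2\sqrt{\rho_r}}\ =\ \mathbb E\prod_r\varphi(\mu_r,z_r).$$
In the same way, the pairing tests give
$$A\ \ge\ \mathbb E\prod_r\left(\frac{\rho_r}{\gamma|\mathcal D|N}\sum_{\delta\in\mathcal D}\frac1{\mu_r(z_r)+\mu_r(z_r+\delta)}\right)=\ \mathbb E\prod_r\psi(\mu_r,z_r).$$

Take logarithms and use Jensen's inequality. Given the earlier blocks, $z_r$ has distribution $\mu_r$, so
$$\sum_r\mathbb E\,\Phi(\mu_r)\le BN^{-50},\qquad\sum_r\mathbb E\,\Psi(\mu_r)\le BN^{-50}.$$

Let $Z$ be the number of indices $r$ for which $\mu_r$ is not regular. Lemma 5 yields
$$N^{-4}\,\mathbb EZ\le2BN^{-5}+(N^{44}+1)BN^{-50}\le3BN^{-5}.$$
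Hence $\mathbb EZ\le3B/N\le B/256$, and Markov's inequality completes the proof. □

### 4.6. Graphs without a Clique

Suppose that $G$ has no clique of size $t$. We claim that
$$F(S)\ge A|S|/q\qquad\text{whenever }1\le|S|\le q. \tag{5}$$

Assume that $S$ violates (5). Then Lemma 6 applies to $S$. Summing Lemma 4 over the edge tests gives
$$F_3(S)\ \ge\ \frac{2^{7\ell}}q\ \mathbb E\sum_{\text{edge tests }g}\ \prod_r\frac1{\mu_r\big(g_r^{-1}(g_r(z_r))\big)} . \tag{6}$$
The sum is inside the expectation, so we may bound it using a different test for each $z$.

Fix a $z$ for which at most $B/128$ of the $\mu_r$ are not regular. For each regular $\mu_r$, choose a cell $T(\pi_r,o_r)$ that satisfies (4). For the other blocks choose $\pi_r$ arbitrarily. By Lemma 3(b), the sequence $\Pi=(\pi_1,\dots,\pi_B)$ stores a remote word $s=w_{\sigma\tau}(\Pi)$. Let $g$ be the edge test for $\sigma$, $\tau$ and $s$.

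If $\mu_r$ is regular, then (1) shows that $g_r$ is injective on $T(\pi_r,o_r)$. Every fiber of $g_r$ then has $\mu_r$-probability at most $1/N+N^2\xi\le2/N$. In the other blocks, fibers have probability at most 1. The term of $g$ in (6) is therefore at least
$$(N/2)^{B-B/128}\ \ge\ q\,2^{-B}N^{-B/128}\ =\ q\,2^{-B-5\ell}.$$

By Lemma 6, such $z$ have total probability at least $1/2$. Since $B+1\le\ell$, we obtain
$$F_3(S)\ge2^{2\ell-B-1}\ge2^\ell\ge A\ge A|S|/q .$$
This contradicts the choice of $S$ and proves (5).

By (2) and (5), $|K(S)|\ge(A/6)\,X|S|/q$. Because $B\ge N^{51}$, we have $A\ge36$. Using $4\ln N\le N$,
$$A/6\ \ge\ \sqrt A\ =\ \exp\big(\tfrac12BN^{-50}\big)\ \ge\ \exp\big(2BN^{-51}\ln N\big)\ =\ m^{N^{-51}}.$$
Finally, $N^{-51}=2^{-32640\cdot2^{t+8}}\ge\varepsilon(t)$. This proves part 2 and completes the proof of Theorem 1. □

**Remark 1.** The absence of opening costs is not essential. Any opening cost between $0$ and $X$ at most doubles the bound on OPT for graphs with a clique, and does not lower the bound for the other graphs.

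## 5. A Greedy Algorithm

For comparison, we show that a polynomial ratio is attainable for arbitrary demands, costs and cluster types. The argument is a standard combination of the greedy set cover method (Chvátal, 1979) with the following result.

**Minimum $p$-Union** (Chlamtáč et al., 2017, Lemma 1.3 and Theorem 1.6). For every fixed $\varepsilon>0$ there is a polynomial-time algorithm that, given $m$ sets and $p\le m$, selects $p$ sets whose union is at most $O(m^{1/4+\varepsilon})$ times as large as the smallest possible.

**Theorem 3.** *If at least $m$ clusters are available, then for every fixed $\varepsilon>0$ the SaaSCP has a polynomial-time algorithm with ratio $O(m^{1/4+\varepsilon})$.*

*Proof.* We first extend the cited algorithm to installation costs. Guess the largest cost $c^*$ in an optimal union, and discard the organizations that request a more expensive application. If $c^*=0$, any $p$ of the others are optimal. Otherwise replace application $k$ by $\lceil|K|c_k/c^*\rceil$ elements. Rounding adds at most $|K|$ to a scaled optimum of at least $|K|$, so it loses a factor of at most 2. This gives a weighted algorithm with ratio $\beta=O(m^{1/4+\varepsilon/2})$.

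Let $H=\lceil\log_2m\rceil$. For a cluster type $l$, give organization $i$ *level* $j\in\{0,\dots,H-1\}$ if $q_l2^{-j-1}<D_i\le q_l2^{-j}$, and level $H$ if $D_i\le q_l2^{-H}$. Any $2^j$ organizations of level $j$ fit in one cluster of type $l$.

The algorithm repeats the following step until all organizations are assigned. For every type $l$, level $j$ and possible size $p\le2^j$, it runs the weighted algorithm on the unassigned organizations of that level. Among the resulting clusters, it opens the one with the least cost per organization.

Suppose $n$ organizations are unassigned. Restricting an optimal allocation to them gives a cluster $S^*$, of some type $l$, whose cost per organization is at most $\mathrm{OPT}/n$. Some level $j$ contains $p'\ge|S^*|/(H+1)$ members of $S^*$, and $p'\le2^{j+1}$.

For $p=\min(p',2^j)\ge p'/2$, the algorithm finds a cluster that costs at most $\beta$ times as much as $S^*$. The opened cluster thus costs at most $2\beta(H+1)\mathrm{OPT}/n$ per organization. Summing over the organizations in order of assignment bounds the total cost by
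$$2\beta(H+1)(1+\ln m)\,\mathrm{OPT}=O(m^{1/4+\varepsilon})\,\mathrm{OPT}.\qquad\square$$

## 6. Conclusion

We have studied the performance guarantees that are possible for clustering in SaaS networks. A ratio of $O(m^{1/4+\varepsilon})$ is attainable when enough clusters are available. Unless FPT = W[1], no subpolynomial ratio is attainable, even when clusters may be overloaded by a subpolynomial factor. The hard instances have equal demands and a single capacity, so the difficulty comes entirely from the sharing of applications.

Three questions remain open here. First, our exponent $\varepsilon(t)$ tends to zero, so we do not exclude a ratio $m^{\varepsilon}$ for one fixed $\varepsilon$. The conditional bound of Chlamtáč et al. (2017) for Minimum $p$-Union suggests that $1/4$ may be the true exponent. Second, one would like to replace FPT ≠ W[1] by P ≠ NP. Third, the organizations in our instances request many applications, and we do not know whether Theorem 2 holds when each requests only a bounded number.
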